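# The Exponential Price of Missingness at Random in Multi-response Regression under Pairwise Overlap

Claude

*Autonomous unpublished manuscript*

*Abstract:* Methods for block-missing data rest on the premise that complete cases are unnecessary if every pair of variables is often recorded together. This is justified when data are missing completely at random. We determine how far it extends to data missing at random (MAR), in the Gaussian multi-response linear model with bounded signal and well-conditioned errors. Suppose that each pair is recorded with probability at least $\alpha$ whatever the data, and that the predictor covariance is known, with eigenvalues in $[1,\kappa]$. For a fixed number of responses, the worst-case inflation of the complete-data rate is $\exp\{\Theta(\kappa/\alpha)\}$. The upper bound holds for every MAR mechanism in every dimension. The lower bound holds when $\alpha$ is bounded away from one, $\kappa/\alpha$ is large, and $(\kappa/\alpha)^4$ relevant predictors can be missing separately. If missingness depends only on the predictors, a Lasso attains the upper bound for any number of responses. In general, however, $q$ correlated responses can require $\exp(cq^{1/4})$ subjects even when $\kappa=4$ and $\alpha$ is a small absolute constant. A similar bound holds for one response when the predictor covariance is unknown.

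*Key words and phrases:* Block-missing data; Ignorability; Minimax risk; Positivity; Sequential sampling.

## 1. Introduction

Many scientific studies relate several correlated outcomes to predictors collected from different sources. Multi-response regression treats the outcomes jointly, by estimating a sparse coefficient matrix together with the error precision matrix (Rothman et al., 2010). When there are many sources, few subjects are measured on all of them, and there may be no complete cases.

Yu et al. (2020) dealt with this problem by estimating each covariance entry from the subjects for whom it is available. Wang, Li and Liu (2024) extended the approach to correlated and incomplete responses. Their error bounds depend on the smallest number of subjects sharing a pair of variables, and not on the number of complete cases. Their theory requires unbiased available-case covariances. This holds when data are missing completely at random (MCAR), and they remark that it may hold for other mechanisms. For one response under MCAR, Loh and Wainwright (2012) gave early high-dimensional bounds, and Risebrow and Berrett (2026) obtained minimax rates. In this literature, the cost of pairwise overlap $\alpha$ is polynomial in $1/\alpha$.

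In clinical studies, however, earlier measurements often decide which later ones are taken. Such data are missing at random (MAR; Rubin, 1976). The mechanism then drops out of the likelihood, although it still affects the expected information (Kenward and Molenberghs, 1998). Classical semiparametric theory bounds the conditional probability of a complete record away from zero (Robins et al., 1994), which is the assumption that block-missing methods were designed to avoid. Xue and Qu (2021) developed block-wise imputation under MAR. Chérief-Abdellatif and Näf (2026) proved posterior contraction under non-monotone MAR, including for regression with a known covariate law. We are not aware of a published dimension-free guarantee for general MAR mechanisms that assumes only pairwise overlap.

Related results are available for data missing not at random. Bhattacharyya et al. (2025) showed that pairwise overlap suffices to learn a well-conditioned Gaussian from polynomially many samples under known self-censoring. Verchand et al. (2026) and Caramanis et al. (2026) proved exponential lower bounds when part of the sample is subject to an unknown nonignorable mechanism. There, a change in the mechanism can conceal a change in the parameter. This cannot happen when the mechanism is known.

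In this paper, we quantify the value of pairwise overlap under MAR in the Gaussian linear model. Suppose that the predictor covariance is known and has condition number at most $\kappa$. We prove that every MAR mechanism retains a fraction $\exp(-Cq\kappa/\alpha)$ of the information about a regression with $q$ responses, however many predictors there are. The factor $q$ disappears if missingness depends only on the predictors. We then show that the exponent $\kappa/\alpha$ is optimal for $\alpha$ bounded away from one. We also show that the dependence on $q$ cannot be polynomial, and that knowledge of the predictor covariance cannot be dropped. All our lower bounds use one known sequential mechanism, common to both hypotheses.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Methodology

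### 2.1 Problem setup and notations

Consider
$$Y=B^{*\top}X+\epsilon,\qquad X\sim N_p(0,\Sigma),\qquad \epsilon\sim N_q(0,\Sigma_\epsilon),$$
with $X$ and $\epsilon$ independent. Write $Z=(X,Y)$, and let $\Xi$ be its covariance matrix. For each of $n$ independent subjects, we observe a pattern $O\subset\{1,\dots,p+q\}$ and the subvector $Z_O$. The set of observed predictors is $S$. We use four conditions.

**(A1)** $\Sigma$ is known, and $I\preceq\Sigma\preceq\kappa I$.

**(A2)** $(B^*,\Sigma_\epsilon)$ lies in the set $\Theta$ defined by $\|B\|_0\le s$, $B^\top\Sigma B\preceq I$ and $I/4\preceq\Sigma_\epsilon\preceq4I$, where $1\le s\le pq$.

**(A3)** The mechanism is MAR: $P(O=o\mid Z=z)=g_o(z_o)$ for all $o$ and $z$.

**(A4)** $P(i\in O,\ j\in O\mid Z=z)\ge\alpha$ for all $i$, $j$ and $z$.

A mechanism is *predictor-driven* if each $g_o$ depends only on observed predictors. It is *sequential* if it reveals variables in steps, using only values already revealed and external randomization (Robins and Gill, 1997). Sequential mechanisms satisfy (A3): for fixed randomization, if $z$ leads to the pattern $o$, so does every $z'$ with $z'_o=z_o$.

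We write $A_O$ for a principal submatrix, $A_O^{-1}$ for its inverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The law of one observed record is $P_\Xi$, and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. With $D=\operatorname{diag}(\Sigma,I_q)$, put
$$\delta(\Xi,\Xi')=\|D^{-1/2}(\Xi'-\Xi)D^{-1/2}\|_F .$$

### 2.2 Proposed estimators

Let $\mathcal N$ be a maximal $c_0n^{-1/2}$-separated subset of $\Theta$ in the metric $\delta$, where $c_0$ is a small absolute constant. For general mechanisms, we use
$$(\hat B,\hat\Sigma_\epsilon)\in\arg\max_{\mathcal N}\ \prod_{i=1}^n\varphi(z_{i,O_i};\Xi_{O_i}),\tag{2.1}$$
where $\varphi(\cdot\,;A)$ is the $N(0,A)$ density.

For predictor-driven mechanisms, a convex program suffices. Let $\tilde x_i=\Sigma_{\cdot S_i}\Sigma_{S_i}^{-1}x_{i,S_i}$, and let $J_{il}$ indicate that $y_{il}$ is observed. The $l$th column of $\hat B^{L}$ minimizes
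$$\frac1{2n}\sum_{i=1}^nJ_{il}(y_{il}-b^\top\tilde x_i)^2+\lambda_B\|b\|_1 .\tag{2.2}$$
This is the conditional-mean Lasso of Chandrasekher et al. (2020). Neither estimator uses the mechanism.

#### 2.2.1 Toy example

The following heuristic explains the exponential cost. It is not used in the proofs.

Let $\Sigma=I$ and $Y=\theta p^{-1/2}\sum_jX_j+\epsilon$. A clinician measures a random fraction $\gamma$ of the predictors, continues until their running sum changes sign, and records $Y$ only if this happens. Given the recorded predictors, the mean of $Y$ is nearly zero and its variance is even in $\theta$. The record therefore says almost nothing about the sign of $\theta$. This is a form of sampling to a foregone conclusion (Anscombe, 1954).

For a subject with $p^{-1/2}\sum_jx_j=t$, the running sum resembles a Brownian bridge with drift $t$. It is unlikely to return to zero much after time $1/t^2$. Thus $\gamma\asymp\alpha$ gives the required overlap with $Y$ for subjects with $t^2\lesssim1/\alpha$. The remaining subjects must be recorded informatively, but they form only a fraction $e^{-\Theta(1/\alpha)}$ of the population.

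## 3. Theoretical study

We first give an information inequality in Lemma 3.1, and derive convergence rates in Theorems 3.2 and 3.3. Theorem 3.4 gives the matching exponent. Theorem 3.5 treats many responses and an unknown predictor covariance.

**Lemma 3.1.** *Under (A1), (A3) and (A4), any two parameters in $\Theta$ satisfy*
$$h^2(P_\Xi,P_{\Xi'})\ge e^{-Cq\kappa/\alpha}\,\delta^2(\Xi,\Xi').$$

The bound involves neither $p$ nor the number of patterns. The mechanism may depend on the responses and need not be sequential.

**Theorem 3.2.** *Under (A1)–(A4), the estimator (2.1) satisfies*
$$E\|\hat B-B^*\|_F^2+E\|\hat\Sigma_\epsilon^{-1}-\Sigma_\epsilon^{-1}\|_F^2\le e^{Cq\kappa/\alpha}\,\frac{s\log(2pq)}n .$$

The estimator (2.1) requires an exhaustive search. For predictor-driven mechanisms, both the search and the factor $q$ can be avoided.

**Theorem 3.3.** *Suppose that (A1)–(A4) hold and that the mechanism is predictor-driven. Let $\lambda_B=C_0\{\kappa\log(2pq)/n\}^{1/2}$ for a large absolute constant $C_0$. If $n\ge e^{C\kappa/\alpha}s\log(2pq)$, then with probability at least $1-1/(2pq)$,*
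$$\|\hat B^L-B^*\|_F^2\le e^{C\kappa/\alpha}\,\frac{s\log(2pq)}n .$$

Both bounds are the complete-data rate $s\log(pq)/n$ multiplied by an exponential factor. The next theorem shows that such a factor is necessary.

**Theorem 3.4.** *For each $\eta\in(0,1/2]$, there are $c_\eta,C_\eta>0$ with the following property. Let $\kappa\ge1$, $0<\alpha\le1-\eta$, $\kappa/\alpha\ge C_\eta$, $p\ge s\ge(\kappa/\alpha)^4$ and $q\ge1$. There are a matrix $\Sigma$ satisfying (A1) and a sequential, predictor-driven mechanism satisfying (A4) such that, for all $n$,*
$$\inf_{\hat B}\sup_\Theta E\|\hat B-B^*\|_F^2\ge c\min\Big\{1,\frac{e^{c_\eta\kappa/\alpha}}n\Big\}.$$
*The estimator is allowed to know the mechanism.*

Take $p=s\asymp(\kappa/\alpha)^4$ and fix $q$. Theorems 3.2 and 3.4 then show that the worst-case sample size for a small constant error is $\exp\{\Theta(\kappa/\alpha)\}$.

Two cases are worth noting. For independent predictors, the MCAR cost $1/\alpha$ becomes $e^{\Theta(1/\alpha)}$. For $\alpha=0.99$, each variable is missing with probability at most one percent whatever the data, and the cost is still exponential in $\kappa$. Under MCAR, multiplying the available-case cross-covariance by $\Sigma^{-1}$ solves the same problem with a sample size polynomial in $\kappa/\alpha$.

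One might expect the factor $q$ in Theorem 3.2, and the assumption that $\Sigma$ is known, to be artifacts of the proof. They are not.

**Theorem 3.5.** *There are absolute constants $\alpha_0,c,C>0$ such that each statement below holds for some known sequential mechanism satisfying (A4) with $\alpha=\alpha_0$.*

*(a) Let $p\ge q\ge C$ and $s\ge q^2$. There are $\Sigma$, $\Sigma_\epsilon$ and $B_0$ satisfying (A1) and (A2) with $\kappa=4$ such that, for $n\le\exp(cq^{1/4})$,*
$$\inf_{\hat B}\max_{B^*=\pm B_0}E\|\hat B-B^*\|_F^2\ge c .$$

*(b) Let $q=1$ and $p\ge s\ge C$. Suppose that $\Sigma$ is unknown, with $I\preceq\Sigma\preceq4I$. For $n\le\exp(cs^{1/4})$, the minimax risk for $B^*$ over these $\Sigma$ and over (A2) is at least $c$.*

In part (a), the joint covariance is well conditioned, and only one sign is unknown. Hence the polynomial guarantee of Bhattacharyya et al. (2025) for self-censoring has no counterpart under MAR, even with overlap at every value of the data. The construction uses the correlation among responses: recording some responses changes what the others would reveal about the predictors.

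Our lower bounds use many blocks that can be missing separately. The last result shows that many patterns are needed.

**Proposition 3.6.** *Suppose that (A3) and (A4) hold and that at most $R$ patterns occur. For any positive definite $\Xi,\Xi'\preceq\kappa I$,*
$$h^2(P_\Xi,P_{\Xi'})\ge c(\alpha/R)^5\min\{1,\ \|\Xi-\Xi'\|_F^2/(R\kappa^2)\}.$$

## 4. Conclusion

Under MAR, pairwise overlap can replace complete cases in Gaussian regression when the predictor covariance is known, provided that the responses are few or do not influence the missingness. The worst-case cost is then exponential in $\kappa/\alpha$. Without these provisos, constant overlap and good conditioning do not ensure a polynomial sample size.

These are worst-case statements, and they leave the MCAR guarantees of Wang, Li and Liu (2024) intact. The constant $\alpha_0$ in Theorem 3.5 is small, and we have not optimized it. The exact power of $q$ in the exponent, which lies between $1/4$ and $1$, remains open.

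## Supplementary Materials

### S1. Proofs of the upper bounds

Under (A3), $P_\Xi$ has density $g_o(z_o)\varphi(z_o;\Xi_o)$. Thus the law of $Z$ given $(O,Z_O)$ is the ordinary Gaussian conditional law. If $Z=\mu+W$, the mechanism is also MAR for $W$, and (A4) continues to hold. The first lemma is a version of Wald's likelihood ratio identity.

**Lemma S1.** *Let $W\sim N(0,\Xi)$ be observed through a MAR mechanism. For a fixed vector $v$, put $m=v_O^\top\Xi_O^{-1}W_O$ and $\gamma=v_O^\top\Xi_O^{-1}v_O$. Every indicator $J$ satisfies $|E(Jm)|\le\{2E(J\gamma)\}^{1/2}$.*

*Proof.* The variable $\exp(tm-t^2\gamma/2)$ is the observed-data likelihood ratio of mean $tv$ to mean zero, so it has expectation one. Since $Jx\le e^x$, we get $E(Jm)\le1/t+tE(J\gamma)/2$ for $t>0$. Optimize over $t$, and repeat with $-v$. ∎

We record some complete-data facts. On $\Theta$, we have $D/16\preceq\Xi\preceq16D$. The difference $\Delta=\Xi'-\Xi$ has a zero predictor block, so its rank is at most $2q$ and $\delta^2\le Cq$. The cross block of $\Xi$ is $\Sigma B$, and the response block of $\Xi^{-1}$ is $\Sigma_\epsilon^{-1}$. Hence
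$$\|B-B'\|_F+\|\Sigma_\epsilon^{-1}-\Sigma_\epsilon'^{-1}\|_F\le C\delta .\tag{S.1}$$
Let $\ell$ be the complete-data log likelihood ratio of $\Xi'$ to $\Xi$. Simultaneous diagonalization gives
$$\mathrm{KL}\le C\delta^2,\qquad (E\ell^4)^{1/4}\le C(\delta+\delta^2)\le C\sqrt q\,\delta,\qquad \chi^2\le C\delta^2\ \text{ if }\delta\le c_0 .\tag{S.2}$$

**Proof of Lemma 3.1.** We shift the data to a region where the observed likelihood ratio cannot be close to one, and then bound the cost of the shift. Assume $\delta>0$.

*Step 1: the shift.* Some response coordinate $j$ has $\nu:=\|D^{-1/2}\Delta e_j\|\ge\delta/\sqrt{2q}$. Exchanging $\Xi$ and $\Xi'$ if necessary, assume $\Delta_{jj}\le0$. Put
$$v=\Delta e_j/\nu,\qquad J=1\{j\in O\},\qquad \gamma=v_O^\top\Xi_O'^{-1}v_O,\qquad \gamma_0=\alpha/(16\kappa).$$
For a large absolute constant $K$, let
$$u=K/\sqrt{\gamma_0},\qquad t=K\sqrt{2q}\,u,\qquad \mu=t\,\Xi e_j-uv .$$
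Write $E_\mu$ for expectation when $Z=\mu+W$ and $W\sim N(0,\Xi)$. We have $\gamma\ge\|v_O\|^2/(16\kappa)$ and $\|v\|\ge1$. Therefore (A4) gives $\bar\gamma:=E_\mu(J\gamma)\ge\gamma_0$, and
$$u\sqrt{\bar\gamma}\ge K,\qquad \delta\le t\nu/(Ku).\tag{S.3}$$

*Step 2: the likelihood ratio under the shift.* The observed log likelihood ratio is $\ell_O(z)=z_O^\top Az_O/2+c_O$, where $c_O$ does not depend on $z$ and
$$A=\Xi_O^{-1}-\Xi_O'^{-1}=\Xi_O'^{-1}\Delta_O\Xi_O^{-1}.$$
If $j\in O$, then $A(\Xi e_j)_O=\nu\,\Xi_O'^{-1}v_O$. Expanding the quadratic gives, on $\{J=1\}$,
$$\begin{aligned}\ell_O(Z)={}&\tfrac12t^2\Delta_{jj}-t\nu(u+t\nu/2)\gamma+\tfrac12u^2v_O^\top Av_O\\&+t\nu\,v_O^\top\Xi_O^{-1}W_O-(u+t\nu)v_O^\top AW_O+\ell_O(W).\end{aligned}$$
We bound the last four terms from above, after multiplying by $J$ and taking expectations.

- Since $|v_O^\top Av_O|\le C\delta\gamma$, the first contributes at most $Cu^2\delta\bar\gamma$.
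- By Lemma S1 and $\Xi'\preceq256\,\Xi$, the second contributes at most $Ct\nu\sqrt{\bar\gamma}$.
- Let $\tilde W$ be $\Xi_O^{-1}W_O$ padded with zeros. Then $|v_O^\top AW_O|\le C\sqrt\gamma\,\|D^{-1/2}\Delta\tilde W\|$. Since $\tilde W=E_\mu(\Xi^{-1}W\mid O,W_O)$, Jensen's inequality gives $E_\mu\|D^{-1/2}\Delta\tilde W\|^2\le C\delta^2$. So the third contributes at most $C(u+t\nu)\delta\sqrt{\bar\gamma}$.
- We have $x_+\le2|e^{x/2}-1|$, and Hellinger distance cannot increase when data are deleted. By (S.2), the fourth contributes at most $C\delta$.

Put $M=t\nu(u+t\nu/2)\bar\gamma$. By (S.3), $M\ge K^3\delta$, and each of the four bounds is at most $CM/K$. For large $K$, it follows that $E_\mu\{-J\ell_O(Z)\}\ge M/2\ge\delta$.

*Step 3: removing the shift.* Let $V=\{-\ell_O(Z)\}_+$. By the Cauchy–Schwarz inequality,
$$\delta^2\le(E_\mu V)^2\le\exp(\mu^\top\Xi^{-1}\mu)\,EV^2 .$$
Since $\mu^\top\Xi^{-1}\mu\le Cq\kappa/\alpha$, we get $EV^2\ge\lambda_1\delta^2$ with $\lambda_1=e^{-Cq\kappa/\alpha}$.

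Also, $e^{\ell_O}=E(e^\ell\mid O,Z_O)$. Jensen's inequality and (S.2) therefore give $EV^4\le E\ell^4\le Cq^2\delta^4$. By the Paley–Zygmund inequality, $P(V^2\ge\lambda_1\delta^2/2)\ge c\lambda_1^2/q^2$. Using $\delta^2\le Cq$, we conclude that
$$h^2=\tfrac12E(1-e^{\ell_O/2})^2\ge cE\min(1,V^2)\ge c\lambda_1^3\delta^2/q^3 .$$
Enlarging $C$ proves the lemma. ∎

**Proof of Theorem 3.2.** Let $\lambda=e^{-Cq\kappa/\alpha}$ be the factor in Lemma 3.1. Write $L_*$ and $L_0$ for the likelihoods of the truth and of its nearest net point. Consider a net point $\vartheta$ at distance $\delta_\vartheta$ from the truth. By Markov's and Hölder's inequalities, it is selected with probability at most
$$E(L_\vartheta/L_0)^{1/4}\le\{E(L_\vartheta/L_*)^{1/2}\}^{1/2}\{E(L_*/L_0)\}^{1/4}\le Ce^{-n\lambda\delta_\vartheta^2/2}.$$
The last step uses Lemma 3.1 and the $\chi^2$ bound in (S.2).

The possible matrices $\Xi$ lie in at most $(pq)^s$ affine spaces of dimension at most $d=s+q^2$. Hence at most $(pq)^s(3i)^d$ net points satisfy $\delta_\vartheta\le ic_0/\sqrt n$. The distance $\hat\delta$ of the selected point therefore satisfies
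$$Ee^{n\lambda\hat\delta^2/4}\le C(pq)^s\sum_{i\ge1}(3i)^de^{-c\lambda(i-1)^2}\le(pq)^s(Cd/\lambda)^d .$$
Apply Jensen's inequality and (S.1), and absorb $q^2$ and $\log(1/\lambda)$ into the exponential factor. ∎

**Proof of Theorem 3.3.** Fix a response, with observation indicator $J$, and a vector $v$ with $v^\top\Sigma v=1$. The set $S$ is MAR for $X$. Shift $X$ by $u\Sigma v$, where $u=3\sqrt{\kappa/\alpha}$.

In the notation of Lemma S1, applied to the vector $\Sigma v$, we then have $v^\top\tilde x=u\gamma+m$. By (A4), $\bar\gamma=E_\mu(J\gamma)\ge\alpha\|\Sigma v\|^2/\kappa\ge\alpha/\kappa$. Hence
$$E_\mu(Jv^\top\tilde x)\ge u\bar\gamma-\sqrt{2\bar\gamma}\ge\sqrt{\alpha/\kappa}.$$
Removing the shift by Cauchy–Schwarz gives $E\{J(v^\top\tilde x)^2\}\ge(\alpha/\kappa)e^{-u^2}$. Thus $\xi=J\tilde x$ satisfies $E\xi\xi^\top\succeq\lambda I$, with $\lambda=e^{-10\kappa/\alpha}$. Since $\tilde x$ is a conditional expectation of $X$, we also have $\|w^\top\xi\|_{\psi_2}\le C\sqrt\kappa\|w\|$ for all $w$.

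For independent copies of such a vector, Rudelson and Zhou (2013) give the following restricted eigenvalue bound. If $n\ge C(\kappa/\lambda)^3s\log(2p)$, then with probability at least $1-2\exp(-cn\lambda^2/\kappa^2)$,
$$n^{-1}\sum_i(w^\top\xi_i)^2\ge c\lambda\|w\|^2$$
for every $w$ such that $\|w_{I^c}\|_1\le3\|w_I\|_1$ for some $|I|\le s$.

Given $(O,X_S)$, the residual $Y_l-b_l^{*\top}\tilde x$ is centered Gaussian with variance at most 5. By Bernstein's inequality, all $pq$ coordinates of the loss gradients in (2.2) at the truth are at most $\lambda_B/2$ in absolute value, with probability at least $1-1/(4pq)$. The Lasso basic inequality then puts each error in the above cone, and gives
$$\|\hat b_l-b_l^*\|^2\le C\lambda_B^2\|b_l^*\|_0/\lambda^2 .$$
Take a union bound over the $q$ designs, and sum over $l$. ∎

**Proof of Proposition 3.6.** Every pair lies in a pattern of $P_\Xi$-probability at least $\pi=\alpha/R$. One such pattern $o$ has $\|\Delta_o\|_F^2\ge\|\Delta\|_F^2/R$. The quadratic $\ell_o(Z)$ has standard deviation $\sigma\ge\|\Delta_o\|_F/(\sqrt2\kappa)$.

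Carbery and Wright (2001) showed that any quadratic in a Gaussian vector satisfies $P(|\ell_o|\le x\sigma)\le C\sqrt x$. Hence $P(O=o,\ |\ell_o|>c\pi^2\sigma)\ge\pi/2$. Now use $h^2\ge cE\min(1,\ell_O^2)$. ∎

### S2. Two tools for the lower bounds

The first tool steers a sum exponentially close to zero.

**Lemma S2.** *For each $\eta\in(0,1)$, there are $\epsilon_\eta,A_\eta>0$ with the following property. For each integer $T\ge2$, there are a unit vector $a\in\mathbb R^k$, with $k\le A_\eta T\log T$, and a deterministic sequential rule. Given $|z|\le\epsilon_\eta$, the rule reads a set $I$ of at most $A_\eta T$ coordinates of $\xi\sim N(0,I_k)$. With probability at least $1-\eta$, it achieves*
$$\Big|z+\sum_{j\in I}a_j\xi_j\Big|\le e^{-T}.$$

*Proof.* For all real $x$, $|1+x|^{1/2}\le1+x/2-x^2/8+2|x|^3$. With $b_0=1/50$, this gives
$$\rho:=\sup_{b_0/2\le b\le b_0}E|1+b\xi_1|^{1/2}<1 .$$
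Let $A$ be a large integer. For $0\le i\le2T+6$, give $m_i=\lceil A\log(i+2)\rceil$ coordinates the weight $w2^{-i}$. The normalizing constant $w\le1$ is bounded below in terms of $A$ alone.

Let $d$ be the current sum, starting from $z$. While $|d|>e^{-T}$, read a fresh coordinate from the level whose weight lies in $(b_0|d|/2,\,b_0|d|]$. Declare failure if $|d|\ge2w/b_0$, if the required level is exhausted, or if more than $AT$ steps are needed.

With an unlimited supply at each level, $\rho^{-n}|d_n|^{1/2}$ is a supermartingale until the rule stops. We apply the maximal inequality to each kind of failure.

- The first has probability at most $(\epsilon_\eta b_0/2w)^{1/2}$.
- Exhausting level $i$ requires a visit at least $m_i$ steps after the first visit. This has probability at most $\sqrt2\rho^{m_i}$.
- The third has probability at most $\rho^{AT}e^{T/2}$, provided that $\epsilon_\eta\le1$.

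Choose $A$ large and then $\epsilon_\eta$ small, so that the total is at most $\eta$. ∎

The second tool turns success on average into success for almost every fixed data set. It uses the classical orthogonality of parallel classes in an affine plane.

Let $r$ be prime, and call the points $P\in\mathbb F_r^2$ *cells*. A *numbering* $\omega=(b,c)\in\mathbb F_r^2$ partitions the cells into the lines $\{(x,y):y=bx+c+t\}$, $t=1,\dots,r$. For an exchangeable, centered, jointly Gaussian family of vectors $(Z_P)$, put
$$U=r^{-1}\sum_PZ_P,\qquad G_t^\omega=r^{-1}\sum_{P\in\text{line }t}Z_P .$$

**Lemma S3.** *Let $\mathcal E$ be a Borel set. Then $\pi(U)=P(G^\omega\in\mathcal E\mid U)$ does not depend on $\omega$. Draw $\omega$ uniformly, and let $\epsilon>0$. Outside a set of data of probability at most $r^3e^{-2\epsilon^2r}$, all $P$ and $t$ satisfy*
$$P(G^\omega\in\mathcal E,\ P\in\text{line }t\mid Z)\ge\{\pi(U)-\epsilon\}/r .$$

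*Proof.* The first claim follows from exchangeability. Nonparallel lines meet in exactly one cell, so their centered indicators are orthogonal. Hence the arrays $(G_t^\omega-U/r)_t$ for distinct slopes are mutually independent, and independent of $U$.

For fixed $P$ and $t$, exactly one numbering of each slope puts $P$ on line $t$. Given $U$, these $r$ numberings are independent trials with success probability $\pi(U)$. Apply Hoeffding's inequality, and take a union bound over $(P,t)$. ∎

We also use the following consequence of Pinsker's inequality:
$$\mathrm{TV}\{N(\mu,I-A),N(\mu,I)\}\le\|A\|_F\qquad\text{for }0\preceq A\preceq I/2 .\tag{S.4}$$

### S3. Proof of Theorem 3.4

Constants in this proof may depend on $\eta$. Put $\eta'=\eta/6$. If $\alpha>\eta'$, replace $\alpha$ by $1-\eta$. This strengthens (A4), and changes $\Lambda=\kappa/\alpha$ only by a constant factor.

Let $T=\lfloor c_1\Lambda\rfloor$ for a small $c_1$, and let $r\in[\Lambda,2\Lambda]$ be prime. Take $a\in\mathbb R^k$ from Lemma S2 with failure probability $\eta'$. We use one response and $r^2k\le\Lambda^4$ predictors. Any further variables are independent standard normal and always observed.

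*Step 1: the design.* Each cell carries a vector $X_P\in\mathbb R^k$. Let $u$ be the unit vector in $\mathbb R^{r^2}$ with all entries $1/r$, and set
$$\Sigma=\{\kappa(I-uu^\top)+uu^\top\}\otimes I_k,\qquad w=u\otimes a .$$
Then $U\sim N(0,I_k)$ and $w^\top X=a^\top U$. Suppose that coordinate $j$ is observed on the first $fr$ lines. The conditional mean of $U_j$, and the variance of that conditional mean, are
$$L_j(f)=\frac{\sum_{t\le fr}G_{t,j}^\omega}{\kappa(1-f)+f},\qquad \gamma(f)=\frac{o}{\kappa+o},\qquad\text{where } o=\frac f{1-f}.$$

Let $f_1$ be $2\alpha$ if $\alpha\le\eta'$, and $1-\eta'$ otherwise, rounded up to a multiple of $1/r$. Its odds are of order $\alpha$. Choose a multiple $f_2<1$ of $1/r$ whose odds are larger by a large constant factor. Write $\gamma_i=\gamma(f_i)$. For large $\Lambda$, the ratio $\gamma_1/(\gamma_2-\gamma_1)$ is then as small a constant as we wish. Also $\gamma_2\le C/\Lambda$, with $C$ independent of $c_1$.

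The variables
$$\zeta_j=L_j(f_1)/\sqrt{\gamma_1},\qquad \xi_j=\{L_j(f_2)-L_j(f_1)\}/\sqrt{\gamma_2-\gamma_1}$$
are independent standard normal. A *trial* reveals the first $f_1r$ lines and runs the rule of Lemma S2 from
$$z=\{\gamma_1/(\gamma_2-\gamma_1)\}^{1/2}a^\top\zeta .$$
Reading $\xi_j$ means revealing coordinate $j$ up to line $f_2r$. The trial fails at once if $|z|>\epsilon_{\eta'}$, and we choose $f_2$ so that this has probability at most $\eta'$.

The trial therefore succeeds with probability at least $1-2\eta'$. On success, the conditional mean $L=E(w^\top X\mid S,X_S)$ satisfies $|L|\le e^{-T}$.

*Step 2: conditioning on $U$.* Given $U$, the pairs $(\zeta_j,\xi_j)$ are independent $N(U_jv,I-vv^\top)$, where $v=(\sqrt{\gamma_1},\sqrt{\gamma_2-\gamma_1})^\top$. By (S.4), replacing their covariances by $I$ costs at most $\sqrt k\gamma_2$ in total variation. This tends to zero as $\Lambda\to\infty$.

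Let $p_j$ be the probability that $\xi_j$ is read when the means are zero. By the chain rule, the Kullback–Leibler divergence between the zero-mean and shifted laws of $(a^\top\zeta,I,\xi_I)$ is at most $\gamma_2Q(U)/2$, where
$$Q(U)=(a^\top U)^2+\sum_jp_jU_j^2 .$$
This form has norm at most 2 and trace at most $CT$. Hence $Q(U)\le C'T$ except with probability $e^{-T}$. For small $c_1$, Pinsker's inequality gives conditional success probability at least $1-3\eta'$ on this event.

By Lemma S3 with $\epsilon=\eta'$, there is a set $\mathcal B$ of probability at most $e^{-c\Lambda}$ with the following property. For every $x\notin\mathcal B$ and every cell, a trial with a uniform numbering succeeds and reveals that cell with probability at least $f_1(1-4\eta')$.

*Step 3: the mechanism.* With probability $1-\eta'$, run a trial. If it succeeds, reveal $Y$ and stop. In every other case, reveal all of $X$, and reveal $Y$ exactly when $X\in\mathcal B$. This mechanism is sequential and predictor-driven.

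Two predictors are recorded together with probability at least $\max(\eta',2f_1-1)\ge\alpha$. For $x\notin\mathcal B$, a predictor is recorded with $Y$ with probability at least $(1-5\eta')f_1\ge\alpha$. For $x\in\mathcal B$, the response is always recorded, so this probability is at least $f_1\ge\alpha$. Thus (A4) holds.

*Step 4: two hypotheses.* Take $B^*=\pm\theta w$ with $\theta\le1$ and unit error variance. Both lie in $\Theta$. Given $(O,X_S)$, the response has mean $\pm\theta L$ and a common variance of at least one. The divergence per subject is therefore at most
$$2\theta^2E(L^2;\ Y\text{ observed})\le2\theta^2\big[e^{-2T}+\{3P(\mathcal B)\}^{1/2}\big]\le\theta^2e^{-c_\eta\Lambda}.$$
Le Cam's two-point bound with $\theta^2=\min(1,e^{c_\eta\Lambda}/n)$ completes the proof. ∎

### S4. Proof of Theorem 3.5

Let $T$ be a large integer.- Take $a\in\mathbb R^k$ from Lemma S2 with $\eta=10^{-3}$.
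- Let $r\in[T^{1.4},2T^{1.4}]$ be prime.
- Put $m=\lceil T^{0.1}\rceil$ and $V=T^{0.6}$.

All limits are as $T\to\infty$.

*Step 1: the model.* A *site* is a pair $(P,j)$ consisting of a cell and an index $j\le k$. Its weight is $a_j/r$. Put $N=128$. A *type* consists of a unit $u\in\{1,2\}$, a class $i\in\{1,2\}$ and an index in $\{1,\dots,2N\}$. Each site carries one predictor and one response of each type. There are $8Nr^2k\le T^4$ predictors, and equally many responses.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $N$, and set
$$\Sigma_0=I+\frac1{8\sqrt N}\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.$$
Its eigenvalues lie in $[1/2,3/2]$. Both $X$ and $Y$ have the block-diagonal covariance $\Sigma$, with one block $\Sigma_0$ per site.

Fix a type $\tau$, a class of the other unit, and a sign. Exactly $N$ types of that class have correlation of that sign with $\tau$. We call them a *companion group*. Its members are mutually uncorrelated, and their standardized sum has correlation $\pm1/8$ with $\tau$.

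Let $\psi_{u,i}$ be the standard basis vectors of $\mathbb R^4$. Put $\phi_{u,1}=\psi_{u,1}+\psi_{u,2}$ and $\phi_{u,2}=\psi_{u,1}-\psi_{u,2}$. We write $\phi_\tau$ and $\psi_\tau$ for the vectors belonging to the unit and class of $\tau$. Let $F_X$ have rows $(a_j/r)\phi_\tau^\top$, and let $F_Y$ have rows $(a_j/r)\psi_\tau^\top$. Then $F_X^\top F_X=4NI$ and $F_Y^\top F_Y=2NI$.

For a small absolute constant $\theta$, the two hypotheses are
$$\operatorname{Cov}(X,Y)=\pm\theta F_XF_Y^\top .$$
They have coefficient matrices $\pm B_0$, with $\|B_0\|_F\ge c\theta$, and the same error covariance.

For an observed record, put
$$L_X=F_{X,S}^\top\Sigma_S^{-1}x_S,\qquad \Gamma_X=F_{X,S}^\top\Sigma_S^{-1}F_{X,S},$$
where $F_{X,S}$ consists of the rows in $S$. Define $L_Y$ and $\Gamma_Y$ likewise. Both $\Gamma_X$ and $\Gamma_Y$ have bounded norm. Block inversion shows that the log likelihood ratio between the hypotheses is
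$$\ell=2\theta L_Y^\top M,\qquad M=(I-\theta^2\Gamma_X\Gamma_Y)^{-1}L_X .\tag{S.5}$$

The pairs $(L,\Gamma)$ are additive over sites. By Gram–Schmidt, they are also additive over standardized innovations within a site. A *channel* reads one such innovation $e$ per site on a given set of lines. Its *direction* $d$ is the linear combination of the vectors $\phi$ or $\psi$ that corresponds to $e$. Reading some sites of a channel adds $\sigma d$ to $L$ and $\gamma dd^\top$ to $\Gamma$, where
$$\sigma=\sum(a_j/r)e_{P,j},\qquad \gamma=\sum(a_j/r)^2\le1 .$$
Reading a companion sum means revealing the whole group. The contrasts within the group contribute nothing: they have direction zero, and are uncorrelated with both the sum and type $\tau$.

*Step 2: steering a channel.* Number the lines for $X$ and for $Y$ uniformly and independently. On each side, let $K_1,\dots,K_4$ be the first four blocks of $\lfloor\varepsilon r\rfloor$ lines, where $\varepsilon$ is a small absolute constant. Each channel occupies one or two blocks. Its last $m$ lines form its *reserve*.

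Given $z$ and $\beta$, we try to achieve $|\sigma+\beta\gamma-z|\le e^{-T}$ as follows. Read the non-reserve lines one at a time until $\sigma+\beta\gamma$ reaches or crosses $z$, and fail if it never does. Divide the remaining error by $\sqrt{m/r}$. Starting from that value, apply Lemma S2 to
$$\xi_j=(mr)^{-1/2}\sum_{P\in\text{reserve}}e_{P,j}+\beta\sqrt{m/r}\,a_j ,$$
failing at once if the starting value is too large. Reading $\xi_j$ adds exactly $\sqrt{m/r}\,a_j\xi_j$ to $\sigma+\beta\gamma$.

To analyze this procedure, let $U$ be the sum in Lemma S3 for the relevant side. Let $Q_U$ be the law under which the sites $(P,j)$ are independent $N(U_j/r,\Sigma_0)$. Suppose that $\|U\|\le V$ and $|\beta|\le CV$, and condition on everything read before the channel. Then, uniformly,
$$Q_U(z\text{ lies between }0\text{ and the full-channel value of }\sigma+\beta\gamma,\text{ and steering fails})\le10^{-3}+o(1).\tag{S.6}$$

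To see this, note that the line increments are independent Gaussian, with mean $O(V/r)$ and variance $1/r$. The full-channel value has variance bounded below, while the reserve contributes $o_p(1)$. Up to probability $o(1)$, a crossing therefore occurs before the reserve. The overshoot is $O_p(\sqrt{\log r/r})=o_p(\sqrt{m/r})$. Finally, $\xi$ is independent of the earlier lines and has covariance $I$. Its mean has norm $O(V\sqrt{m/r})=o(1)$. Lemma S2 now gives (S.6).

*Step 3: the mechanism.* Choose one of three branches uniformly. The sets $\mathcal B_X$ and $\mathcal B_Y$ are defined in Step 4.

1. Reveal $X$, and reveal $Y$ exactly when $X\in\mathcal B_X$.
2. Reveal $Y$, and reveal $X$ exactly when $Y\in\mathcal B_Y$.
3. Choose a predictor type $\tau$ and a response type $\tau'$ uniformly. If their units differ, reveal both types at all sites. Otherwise, let $u'$ be the other unit and run the three stages below, stopping at the first failure.

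**Stage I.** Define two response channels $\mathcal C_1$ and $\mathcal C_2$. Channel $\mathcal C_b$ reads the positive class-$b$ companions of $\tau'$ on $K_{2b-1}$, and the negative ones on $K_{2b}$. Its direction is $\sqrt N\psi_{u',b}$.

Choose $b,i\in\{1,2\}$ uniformly. Read all of $\mathcal C_b$, obtaining the total $\sigma_b$. Steer the other channel with $\beta=0$ to $z=(-1)^i\sigma_b$. On success,
$$|\phi_{u',i}^\top L_Y|\le Ce^{-T},\qquad \phi_\tau^\top L_Y=0,\qquad \Gamma_Y\phi_\tau=0 .\tag{S.7}$$

**Stage II.** Choose a sign $\varsigma$ uniformly, and put
$$f=\psi_{\tau'}-\varsigma(\sqrt N/8)\psi_{u',b}.$$
Read predictor type $\tau$ on $K_1$, obtaining $L_X=x_0\phi_\tau$ for a scalar $x_0$. Now consider the positive class-$i$ companions of $\tau$, either on $K_2$ or on $K_1$, with equal probability. The directions of these two channels are, respectively,
$$d=\sqrt N\phi_{u',i}\qquad\text{and}\qquad d=(\sqrt N\phi_{u',i}-\phi_\tau/8)/\sqrt{63/64}.$$
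Put $\rho=\theta^2d^\top\Gamma_Yd\in[0,1/2]$. By (S.5) and (S.7), reading the chosen channel gives
$$M=x_0\phi_\tau+\frac{\sigma}{1-\rho\gamma}\,d .\tag{S.8}$$
Steer this channel with $z=-x_0f^\top\phi_\tau/f^\top d$ and $\beta=\rho z$. Here $|f^\top d|\ge15$. On success, $|f^\top M|\le Ce^{-T}$.

**Stage III.** Reveal response type $\tau'$ on the block of $\mathcal C_b$ whose companions have sign $\varsigma$. The direction of this reading is $f/\sqrt{63/64}$.

Every decision uses only values already revealed, so the mechanism is sequential.

*Step 4: overlap.* We first work under $Q_U$, with $\|U\|\le V$.

In Stage I, consider the full totals of the two channels. Taking $b$ to be the one with smaller absolute value, some choice of $i$ puts $z$ between zero and the other total. By (S.6), some fixed choice of $(b,i)$, depending only on $U$ and $\tau'$, succeeds with probability at least $1/4-10^{-3}-o(1)$.

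In Stage II, let $W_1$ and $W_2$ be the weighted totals of the standardized companion sums on $K_1$ and $K_2$. Multiply $f$ by a sign so that $f^\top\phi_\tau=1$. Then $\lambda=\sqrt Nf^\top\phi_{u',i}$ equals $16$ or $-16$, according to $\varsigma$. For the full channel, $f^\top(x_0\phi_\tau+\sigma d)$ equals
$$x_0+\lambda W_2\quad\text{on }K_2,\qquad \tfrac{64}{63}\{(1-\lambda/8)x_0+(\lambda-1/8)W_1\}\quad\text{on }K_1 .$$
The target $z$ lies between $0$ and $\sigma$ whenever the product of this quantity with $x_0$ is nonpositive. There are two ways to arrange this.

- If $16|W_2|\ge|x_0|$, use $K_2$ and the appropriate sign of $\lambda$.
- If $16|W_1|\le|x_0|$, use $K_1$ and $\lambda=16$.

At least one applies when $|W_1|\le|W_2|$. This event has probability $1/2$, because $W_1$ and $W_2$ are i.i.d. Since $\beta\gamma=\rho z\gamma$ has the sign of $z$, the target then also lies between $0$ and $\sigma+\beta\gamma$. Moreover, $|\beta|\le CV$ with probability $1-o(1)$.

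Thus one of the four choices in Stage II succeeds with probability at least $1/8-10^{-3}-o(1)$. The two conditions above do not involve $\Gamma_Y$, so the same choice works for every value of $\Gamma_Y$.

We now pass from $Q_U$ to the true conditional law given $U$. Success depends only on the line sums combined along $a$ in the four blocks, and on the full line sums in at most $4m$ reserve lines. The two laws give the line sums the same means. Their covariance matrices differ by replacing $I_r$ with $I_r-\mathbf 1\mathbf 1^\top/r$ in the line index. Splitting $\mathbb R^k$ into the direction $a$ and its complement, (S.4) bounds the total variation distance of the relevant statistics by
$$C(\varepsilon+m\sqrt k/r).$$
Choose $\varepsilon$ so that this is eventually below $1/100$. The selected choices then succeed with conditional probability at least $1/10$.

Apply Lemma S3, with tolerance $1/20$, to every success event of either stage. There are at most $Cr2^k$ such events. Indeed, apart from finitely many choices, $\Gamma_Y$ is determined by a number of lines and a subset of $\{1,\dots,k\}$. Let $\mathcal B_X$ and $\mathcal B_Y$ consist of the resulting exceptional sets for the two sides, together with the corresponding event $\{\|U\|>V\}$. Since $k=o(V^2)$ and $k=o(r)$, each has probability at most
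$$e^{-cV^2}+Cr^42^ke^{-r/200}\le e^{-T}.$$
These probabilities involve only the marginal laws, which are the same under both hypotheses.

Suppose that $x\notin\mathcal B_X$ and $y\notin\mathcal B_Y$, and fix a predictor and a response in the same unit. Branch 3 selects their types and the favorable choices with constant probability. Then Stage I succeeds, with the response's cell in the block used by Stage III, with probability at least $\lfloor\varepsilon r\rfloor/(20r)$. Conditionally on the response numbering, the same bound holds for Stage II to succeed with the predictor's cell in $K_1$. The pair is therefore recorded with probability at least an absolute constant $\alpha_0$.

Predictor–response pairs in different units are covered directly by Branch 3. Pairs within $X$ or within $Y$, and all pairs for exceptional data, are covered by Branches 1 and 2. Thus (A4) holds for every data vector.

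*Step 5: the hypotheses are indistinguishable.* In Branches 1 and 2, $\ell=0$ unless the data are exceptional. In Branch 3, $\ell=0$ if the units differ or if Stage I fails.

After Stage II, whether or not it succeeds, (S.7) and (S.8) give $|L_Y^\top M|\le Ce^{-T}\|Z\|$. Stage III adds $\sigma'f$ to $L_Y$ and $\gamma'ff^\top$ to $\Gamma_Y$, where $|\sigma'|\le C\|Z\|$ and $\gamma'\le C$. Marking the new values by primes, we have
$$M'-M=\theta^2\gamma'(I-\theta^2\Gamma_X\Gamma_Y')^{-1}\Gamma_Xf\,(f^\top M).$$
This has norm at most $Ce^{-T}$. Hence $|\ell|\le Ce^{-T}\|Z\|$ throughout Branch 3. It follows that
$$\mathrm{TV}(P_+,P_-)\le E_+\min(1,|\ell|)\le2e^{-T}+CT^2e^{-T}\le e^{-T/2}.$$
For $n\le e^{T/2}/2$, the two sample laws are within total variation distance $1/2$.

*Step 6: conclusion.* Multiply all variables by $\sqrt{5/2}$. For small $\theta$, both joint covariance matrices $\Xi_\pm$ then have eigenvalues in $[1,4]$, and (A2) holds. Take $T=\lfloor q^{1/4}\rfloor$, and add independent standard normal variables that are always observed. Le Cam's bound proves part (a).

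For part (b), take $T=\lfloor(s/2)^{1/4}\rfloor$ and treat all of $Z$ as predictors. Add a jointly Gaussian response $Y_0$ of variance one, with $\operatorname{Cov}(Z,Y_0)=v$ under both hypotheses. Here $v$ is a leading singular vector of $\Xi_+^{-1}-\Xi_-^{-1}$, scaled to have norm $1/2$. The coefficient vectors $\Xi_\pm^{-1}v$ satisfy (A2) and differ in norm by at least $c\theta$.

Reveal $Y_0$ in Branches 1 and 2 only, which preserves (A4). The laws of $(X,Y_0)$ and of $(Y,Y_0)$ do not depend on the hypothesis, so Step 5 is unchanged. Padding as before and applying Le Cam's bound proves part (b). ∎
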